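# Infinite systems of equilibrium problems with the P-property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a system of convex equilibrium problems on a product of weakly compact convex subsets of Banach spaces has exactly one solution if it has the pointwise P-property: any two distinct points satisfy a strict monotonicity inequality in at least one coordinate. This coordinate may depend on the pair in an arbitrary way, and no modulus, weights or summability are required. The functions are continuous for the product of the norm topologies and uniformly Lipschitz in the test variable. Weak continuity is not assumed. The index set is countable, or arbitrary if the factors are separable. In the same setting, $P_0$-systems have approximate solutions with any prescribed positive errors, and exact solutions when all but one of the functions are strictly convex in the test variable. Applications concern variational inequalities, set-valued equilibrium problems and fixed points.

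## 1. Introduction

Let $I$ be a nonempty set. For $i\in I$, let $X_i$ be a nonempty weakly compact convex subset of a real Banach space $E_i$. Unless stated otherwise, $X=\prod_{i\in I}X_i$ carries the product of the **norm** topologies, in which it need not be compact. Given functions $f_i:X\times X_i\to\mathbb R$, we look for $\bar x\in X$ such that

$$f_i(\bar x,z)\ge 0\qquad\text{for all } i\in I,\ z\in X_i. \tag{1.1}$$

Several familiar problems lead to (1.1).

(i) For maps $V_i:X\to E_i^*$, the choice $f_i(x,z)=\langle V_i(x),z-x_i\rangle$ gives the system of variational inequalities

$$\langle V_i(\bar x),z-\bar x_i\rangle\ge0\qquad\text{for all } i\in I,\ z\in X_i. \tag{1.2}$$

(ii) If player $i$ has a cost that is convex and differentiable in $x_i$, with partial derivative $V_i$, then (1.2) describes the Nash equilibria.

(iii) If the $E_i$ are Hilbert spaces and $V_i(x)=x_i-S_i(x)$ for a map $S:X\to X$, then (1.2) describes the fixed points of $S$.

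(iv) Let $T_i:X\to2^{Y_i}$ and $\Psi_i:X\times Y_i\times X_i\to2^{Z_i}$ be set-valued maps, and let $C_i(x)$ be convex cones with nonempty interior in topological vector spaces $Z_i$. Peng [22] asks for $\bar x\in X$ and $\bar y_i\in T_i(\bar x)$ with

$$\Psi_i(\bar x,\bar y_i,z)\not\subset-\operatorname{int}C_i(\bar x)\qquad\text{for all } i\in I,\ z\in X_i. \tag{1.3}$$

Suitable scalarizations reduce this to (1.1).

One group of existence theorems, including those of Deguire, Tan and Yuan [10], Ansari, Schaible and Yao [5] and Peng [22], requires semicontinuity in the topology that makes $X$ compact. In our setting this is the weak topology, and the requirement already fails for a coupling term such as $\|x_j\|$. A second group extends the theorems of Browder [8] and Hartman and Stampacchia [15] by using generalized monotonicity adapted to products. See Bianchi [7], Konnov [18], Ansari and Khan [4], and Allevi, Gnudi and Konnov [1, 2]. The last of these papers treats countable products under relative pseudomonotonicity.

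In finite dimensions, the natural substitute for monotonicity on a product is the P-property:

$$x\ne x'\ \Longrightarrow\ \langle V_i(x)-V_i(x'),x_i-x_i'\rangle>0\quad\text{for some } i. \tag{1.4}$$

It comes from Gale and Nikaido [14] and Moré and Rheinboldt [19]. Its use on product sets is developed in Pang [20] and [11, Section 3.5]; see [6] for recent work. Condition (1.4) gives uniqueness at once. Existence, however, comes in that theory from finite-dimensional compactness. With finitely many blocks one can also try to eliminate the unknowns successively, as in the nested monotonicity of Cohen and Chaplais [9].

We show that (1.4) itself gives existence, with infinitely many infinite-dimensional blocks. For (1.2), we assume only that each $V_i$ is bounded and continuous into the weak* topology, and that either $I$ is countable or all $X_i$ are separable. Theorem 3.1 is the corresponding result for (1.1).

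A passage to the limit from finite subsystems does not prove this. Under our hypotheses, solutions of increasing finite subsystems can converge weakly to a point that is not a solution (Remark 3.6). Moreover, the P-property of all finite subsystems does not imply solvability (Remark 3.7). We instead construct two points by alternating finite extensions, in the style of Kleene and Post [17]. In each coordinate the two points either violate the monotonicity inequality strictly, or agree and satisfy the equilibrium condition. The P-property rules out the first alternative.

Our results complement [22] and do not contain it: that paper needs no monotonicity and allows upper semicontinuous maps $T_i$. We also do not settle exact solvability for infinite systems under the nonstrict $P_0$-property alone.

## 2. Basic definitions

**Definition 2.1.** The system $(f_i)_{i\in I}$ is *regular* if, for each $i$:

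1. $f_i(x,x_i)=0$ and $f_i(x,\cdot)$ is convex for every $x\in X$;
2. there is $\Lambda_i$ such that $|f_i(x,z)-f_i(x,z')|\le\Lambda_i\|z-z'\|$ for all $x,z,z'$;
3. $f_i(\cdot,z)$ is continuous on $X$ for every $z\in X_i$.

Each function in a regular system is bounded and jointly continuous. Put

$$m_i(x,x')=f_i(x,x_i')+f_i(x',x_i).$$

Thus $m_i(x,x')=0$ whenever $x_i=x_i'$.

**Definition 2.2.** The system has the *P-property* if for any $x\ne x'$ in $X$ there is $i$ with $m_i(x,x')<0$. It has the *$P_0$-property* if for any $x\ne x'$ there is $i$ with $x_i\ne x_i'$ and $m_i(x,x')\le0$.

For (1.2), the P-property is exactly (1.4). Both definitions include pairs that differ in infinitely many coordinates.

We use the following known results.

* **(F)** A closed-graph map with nonempty convex values from a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point [12].
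* **(RS)** A continuous real function on a product of separable spaces depends on countably many coordinates [23].
* **(AL)** The closed linear span of a weakly compact subset of a Banach space has an equivalent strictly convex norm [3].
* **(M)** Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $B$ be a nonempty convex set. If $\psi:A\times B\to\mathbb R$ is continuous and concave in its first variable and convex in its second, then $\max_A\inf_B\psi=\inf_B\max_A\psi$ [13].

## 3. Existence results

**Theorem 3.1.** *Assume that $I$ is countable or that every $X_i$ is separable. Let $(f_i)$ be a regular system satisfying one of the following conditions.*

(a) *It has the P-property.*

(b) *It has the $P_0$-property, and every $f_i(x,\cdot)$ is strictly convex.*

*Then (1.1) has exactly one solution.*

*Proof.* We begin with uniqueness in a more general form. Given convex sets $K_i\subset X_i$ and convex functions $h_i:X_i\to\mathbb R$, at most one $x\in\prod_iK_i$ satisfies

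$$f_i(x,z)+h_i(z)\ge h_i(x_i)\qquad(i\in I,\ z\in K_i). \tag{3.1}$$

Indeed, suppose that $x$ and $x'$ both do. Testing each against the other and adding gives $m_i(x,x')\ge0$ for all $i$. Under (a), this forces $x=x'$. Under (b), $x_i$ is the unique minimizer of $f_i(x,\cdot)+h_i$ on $K_i$. Hence $m_i(x,x')>0$ whenever $x_i\ne x_i'$, and again $x=x'$.

It remains to prove existence.

**Case 1.** *$I$ is countable and every $X_i$ is separable.*

By adding one-point factors, we may take $I=\{1,2,\dots\}$. Fix a dense sequence $(d_{i,k})_{k\ge1}$ in each $X_i$.

*Step 1: restricted problems.* A *restriction* of coordinate $i$ is a pair $(K_i,h_i)$, where $K_i\subset X_i$ is nonempty, norm compact and convex, and $h_i:X_i\to\mathbb R$ is continuous and convex. A *profile* $c$ consists of a restriction of every coordinate.

Apply (F) on $\prod_iK_i$ to the map

$$x\mapsto\prod_i\operatorname*{argmin}_{K_i}\bigl(f_i(x,\cdot)+h_i\bigr).$$

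A fixed point satisfies (3.1). Thus each profile has a unique solution $x(c)$.

Write $c^k\to c$ if, for each fixed $i$, we have $K_i^k\to K_i$ in the Hausdorff metric and $h_i^k\to h_i$ uniformly. Then

$$c^k\to c\quad\Longrightarrow\quad x(c^k)\to x(c). \tag{3.2}$$

To see this, note that by a diagonal argument every subsequence of $x(c^k)$ has a further subsequence converging to a point of $\prod_iK_i$. Every $z\in K_i$ is a limit of points of $K_i^k$. Joint continuity therefore shows that the limit point satisfies (3.1), so it equals $x(c)$.

*Step 2: stems and their limits.* A *stem* $s$ of length $N\ge0$ consists of restrictions of coordinates $1,\dots,N$.

Consider all products $L=\prod_iL_i$, where $L_i$ is the convex hull of a nonempty finite subset of $X_i$. These products are directed by inclusion. Fix an ultrafilter $\mathcal U$ on them containing every set $\{L:L\supset L^0\}$.

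Let $(s,L)$ be the profile that extends $s$ by the restrictions $(L_i,0)$ for $i>N$. Define

$$u_i^s=\text{weak-}\lim_{\mathcal U}x(s,L)_i,\qquad \phi_i^s(z)=\lim_{\mathcal U}f_i(x(s,L),z).$$

These limits exist by weak compactness and boundedness. The function $\phi_i^s$ is convex and $\Lambda_i$-Lipschitz, hence weakly lower semicontinuous. Every $z\in X_i$ belongs to $L_i$ for $\mathcal U$-almost all $L$, so

$$\phi_i^s\ge0\ \text{ on } X_i\qquad(i>N). \tag{3.3}$$

For $i\le N$, the points $x(s,L)_i$ lie in the norm compact set $K_i$, so they converge in norm. Consequently,

$$\phi_i^s(u_i^s)=0,\qquad \phi_i^s(z)+h_i(z)\ge h_i(u_i^s)\qquad(i\le N,\ z\in K_i). \tag{3.4}$$

Call a restriction $(K_i,h_i)$ *centered at* $a\in X_i$ if $h_i(z)=\theta\|z-a\|^2$ for some $\theta>0$, and if for each $k$ the set $K_i$ contains $a+\tau(d_{i,k}-a)$ for all sufficiently small $\tau\ge0$.

If the $i$th entry of $s$ is centered at $a$, then

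$$u_i^s\ne a\ \Longrightarrow\ \phi_i^s(a)>0,\qquad\quad u_i^s=a\ \Longrightarrow\ \phi_i^s\ge0\text{ on }X_i. \tag{3.5}$$

The first implication is (3.4) with $z=a$. For the second, (3.4) and convexity give, for small $\tau>0$,

$$0\le\tau\,\phi_i^s(d_{i,k})+\theta\tau^2\|d_{i,k}-a\|^2.$$

Divide by $\tau$, let $\tau\downarrow0$, and use density.

*Step 3: extending a stem.* Let $s$ have length $N$, let $a\in X$, and let $M\ge N$. Suppose that $O\subset X$ is open and that $x(s,L)\in O$ for $\mathcal U$-almost all $L$. We claim that $s$ has an extension $t$, of length greater than $M$, such that:

* each new entry $i$ of $t$ is centered at $a_i$;
* $x(c)\in O$ for **every** profile $c$ extending $t$.

Choose $L$ with $a\in L$ and $x(s,L)\in O$. Set

$$Q_i=\overline{\operatorname{co}}\bigl(\{a_i\}\cup\{a_i+2^{-k}(d_{i,k}-a_i):k\ge1\}\bigr).$$

This is a norm compact subset of $X_i$, since it is the closed convex hull of a convergent sequence and its limit.

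For $n>M$, extend $s$ to a stem $t_n$ of length $n$ by the restrictions

$$\Bigl((1-\tfrac1n)L_i+\tfrac1nQ_i,\ \tfrac1n\|\cdot-a_i\|^2\Bigr),\qquad N<i\le n.$$

The $i$th of these is centered at $a_i$, because $a_i\in L_i$. If no $t_n$ had the second property, there would be profiles $c^n$ extending $t_n$ with $x(c^n)\notin O$. But $c^n\to(s,L)$, which contradicts (3.2). This proves the claim.

*Step 4: the alternating construction.* We construct stems $s_0,s_1,s_2,\dots$ with lengths

$$0=N_0=N_1<N_2<N_3<\cdots,$$

such that $s_{n+2}$ extends $s_n$. Write $u_i^n,\phi_i^n$ for the limits associated with $s_n$, and put

$$\mu_i^n=\phi_i^n(u_i^{n+1})+\phi_i^{n+1}(u_i^n).$$

At stage $n$, every $i\le N_{n+1}$ will have one of two states.

* **Separated:** a number $\delta_i>0$ has been assigned to $i$, and $\mu_i^n>\delta_i$.
* **Tied:** $u_i^n=u_i^{n+1}$ and $\phi_i^{n+1}\ge0$ on $X_i$. Moreover, the $i$th entry of $s_{n+1}$, and that of $s_n$ if it exists, are centered at this common value.

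A separated coordinate will remain separated, with the same $\delta_i$. At stage $0$ there is nothing to check.

Suppose that stage $n$ has been reached. For each separated $i$, choose $\delta_i'$ with $\delta_i<\delta_i'<\mu_i^n$. Let $O$ be the open set of all $x\in X$ satisfying the finitely many inequalities

$$f_i(x,u_i^{n+1})+\phi_i^{n+1}(x_i)>\delta_i'\qquad(i\text{ separated}). \tag{3.6}$$

At $x=x(s_n,L)$, the first term tends along $\mathcal U$ to $\phi_i^n(u_i^{n+1})$. By weak lower semicontinuity, the limit of the second term is at least $\phi_i^{n+1}(u_i^n)$. Hence $x(s_n,L)\in O$ for $\mathcal U$-almost all $L$.

Apply Step 3 to $s_n$, with this $O$, with $a=u^{n+1}$ and with $M=N_{n+1}$. Call the resulting stem $s_{n+2}$.

Let $i$ be separated at stage $n$. All the points $x(s_{n+2},L)$ satisfy (3.6), and their $i$th coordinates converge in norm because $i\le N_{n+2}$. Passing to the limit gives $\mu_i^{n+1}\ge\delta_i'>\delta_i$. Thus $i$ remains separated.

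Now let $i\le N_{n+2}$ be any other coordinate, and put $b=u_i^{n+1}$. Either $i$ was tied or $i>N_{n+1}$. In both cases,

$$\phi_i^{n+1}\ge0\quad\text{on }X_i,$$

by the definition of a tie or by (3.3). The $i$th entry of $s_{n+2}$ is centered at $b$, whether it is new or inherited from $s_n$. So is the $i$th entry of $s_{n+1}$, if it exists.

We apply (3.5) to $s_{n+2}$. If $u_i^{n+2}\ne b$, then

$$\mu_i^{n+1}=\phi_i^{n+1}(u_i^{n+2})+\phi_i^{n+2}(b)>0.$$

In this case declare $i$ separated, with $\delta_i=\mu_i^{n+1}/2$. If $u_i^{n+2}=b$, then $\phi_i^{n+2}\ge0$, and $i$ is tied at stage $n+1$. This completes the construction.

*Step 5: the two limit points.* The even stems form a profile $c$, and the odd stems form a profile $c'$. Put $x=x(c)$ and $x'=x(c')$.

By (3.2), given a neighborhood of $x$, the solutions of all profiles extending $s_{2n}$ lie in it once $n$ is large. Therefore

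$$u_i^{2n}\to x_i\ \text{ in norm},\qquad \phi_i^{2n}(z)\to f_i(x,z)\quad(z\in X_i).$$

The same holds for the odd stems and $x'$. The common Lipschitz bound now gives $\mu_i^n\to m_i(x,x')$.

If $i$ is ever separated, then $m_i(x,x')\ge\delta_i>0$. Otherwise $i$ is tied at all sufficiently late stages, and $x_i=x_i'$. Thus $m_i(x,x')>0$ in every coordinate in which the two points differ.

Both (a) and (b) include the $P_0$-property, so $x=x'$. It follows that every $m_i(x,x')$ is zero, and no coordinate is ever separated. For each $i$ we therefore have $\phi_i^n\ge0$ for all large $n$. In the limit, $f_i(x,\cdot)\ge0$, and $x$ solves (1.1).

**Case 2.** *$I$ is countable.*

We use a separable reduction. Choose increasing nonempty countable sets $D_i^n\subset X_i$ so that $D_i^{n+1}$ contains all rational convex combinations of points of $D_i^n$, and so that the following requirement holds.

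For each finite $J\subset I$, each $d\in\prod_{j\in J}D_j^n$ and each rational $r>0$, put

$$U=\{x\in X:\|x_j-d_j\|<r\text{ for }j\in J\}.$$

If some $z\in X_i$ satisfies $f_i(\cdot,z)<0$ throughout $U$, then $D_i^{n+1}$ contains one such $z$. Only countably many points need to be added at each step.

The closure $X_i'$ of $\bigcup_nD_i^n$ is separable, convex and weakly compact. Case 1 gives a solution $\bar x$ of the system restricted to $\prod_iX_i'$.

Suppose that $f_i(\bar x,z)<0$ for some $z\in X_i$. By continuity, $\bar x$ belongs to one of the sets $U$ above on which $f_i(\cdot,z)<0$. The construction then supplies $z'\in X_i'$ with $f_i(\bar x,z')<0$, a contradiction. Hence $\bar x$ solves (1.1).

**Case 3.** *Every $X_i$ is separable.*

Apply (RS) to $f_i(\cdot,z)$ for $z$ in a countable dense subset of $X_i$. By the Lipschitz condition, there is a countable set of coordinates on which all the functions $f_i(\cdot,z)$ depend.

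Call $J\subset I$ *self-contained* if, for each $j\in J$, the function $f_j$ depends on $x$ only through $(x_k)_{k\in J}$. Iterating the preceding observation shows that every index belongs to a countable self-contained set. The union of two such sets is again countable and self-contained.

For each such $J$, fix the other coordinates arbitrarily. The subsystem on $J$ satisfies the hypotheses, so Case 1 gives it a unique solution. By uniqueness, these solutions are compatible under inclusion of the sets $J$. Together they define a solution of (1.1). ∎

The next theorem allows the solution to be nonunique.

**Theorem 3.2.** *Assume that $I$ is countable or that every $X_i$ is separable. Let $(f_i)$ be a regular system with the $P_0$-property.*

(i) *For any strictly convex Lipschitz functions $h_i:X_i\to\mathbb R$, problem (3.1) with $K_i=X_i$ has exactly one solution.*

(ii) *For any numbers $\varepsilon_i>0$, there is $x\in X$ with $f_i(x,z)\ge-\varepsilon_i$ for all $i\in I$ and $z\in X_i$.*

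(iii) *If, with the possible exception of one index $i$, all the functions $f_i(x,\cdot)$ are strictly convex, then (1.1) has a solution.*

*Proof.* Replacing $f_i(x,z)$ by $f_i(x,z)+h_i(z)-h_i(x_i)$ preserves regularity and does not change $m_i$. Thus (i) follows from Theorem 3.1(b).

For (ii), let $|\cdot|_i$ be the norm supplied by (AL). Apply (i) with $h_i$ a positive multiple of $|\cdot|_i^2$, small enough that $0\le h_i\le\varepsilon_i$ on $X_i$.

For (iii), denote the exceptional index by $0$. By Theorem 3.1(b), the system has a solution $x^k$ after $|z|_0^2/k$ is added as a penalty in coordinate $0$ only. Let $w$ be a weak cluster point of $(x_0^k)$. Let $x$ be the solution obtained with the penalty $|z-w|_0^2$ instead.

For $i\ne0$, strict convexity gives $m_i(x,x^k)>0$ whenever $x_i\ne x_i^k$. Suppose that $x_0\ne w$. Then $f_0(x,w)>0$. By weak lower semicontinuity, there is $\delta>0$ such that $f_0(x,x_0^k)>\delta$ for infinitely many $k$. Since

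$$f_0(x^k,x_0)\ge-|x_0|_0^2/k,$$

we obtain $m_0(x,x^k)>0$ for some $k$. This contradicts the $P_0$-property.

Hence $x_0=w$. Testing at $w+\tau(z-w)$ and letting $\tau\downarrow0$, as in the proof of (3.5), gives $f_0(x,z)\ge0$ for every $z\in X_0$. ∎

For a single index, (iii) recovers the classical existence theorem [8, 15] in the case of bounded demicontinuous monotone operators.

We next treat the set-valued problem (1.3).

**Theorem 3.3.** *Assume that $I$ is countable or that every $X_i$ is separable. For each $i$, let $Y_i$ be a convex subset of a Hausdorff topological vector space. Let $T_i$ be upper and lower semicontinuous with nonempty compact convex values, and let $\Psi_i$ have nonempty compact values. Suppose that a nonzero continuous linear functional $\ell_i$ is nonnegative on all the cones $C_i(x)$. Put*

$$\psi_i(x,y_i,z)=\max\ell_i\bigl(\Psi_i(x,y_i,z)\bigr),$$

*and assume the following.*

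(i) *$\psi_i(x,y_i,x_i)=0$, and $\psi_i(x,y_i,\cdot)$ is convex and Lipschitz, with a constant depending only on $i$.*

(ii) *For each $z$, the function $\psi_i(\cdot,\cdot,z)$ is continuous, and it is concave in $y_i$.*

(iii) *For all $x\ne x'$, $y\in\prod_iT_i(x)$ and $y'\in\prod_iT_i(x')$, there is $i$ with*

$$\Psi_i(x,y_i,x_i')+\Psi_i(x',y_i',x_i)\subset-\operatorname{int}C_i(x).$$

*Then (1.3) has a solution.*

*Proof.* Set $f_i(x,z)=\max_{y_i\in T_i(x)}\psi_i(x,y_i,z)$. This system is regular by (i), (ii) and the maximum theorem.

Given $x\ne x'$, choose $y_i$ and $y_i'$ attaining the maxima in $f_i(x,x_i')$ and $f_i(x',x_i)$. The functional $\ell_i$ is strictly negative on $-\operatorname{int}C_i(x)$. Hence (iii) gives $m_i(x,x')<0$ for some $i$.

Theorem 3.1 provides a solution $\bar x$ of (1.1). By (M), for each $i$ there is a single $\bar y_i\in T_i(\bar x)$ such that $\psi_i(\bar x,\bar y_i,z)\ge0$ for every $z$. Each set $\Psi_i(\bar x,\bar y_i,z)$ thus contains a point at which $\ell_i\ge0$. Such a point lies outside $-\operatorname{int}C_i(\bar x)$. ∎

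For variational inequalities, Theorem 3.1 says that uniqueness under all linear perturbations implies existence.

**Corollary 3.4.** *Assume that $I$ is countable or that every $X_i$ is separable. Let each $V_i:X\to E_i^*$ be bounded and continuous into the weak\* topology. The following are equivalent.*

(i) *Condition (1.4) holds.*

(ii) *For every $b\in\prod_iE_i^*$, problem (1.2) for $V-b$ has at most one solution on each product of closed segments in $X$, with one-point segments allowed.*

(iii) *For every $b\in\prod_iE_i^*$, problem (1.2) for $V-b$ has exactly one solution on each product of nonempty closed convex sets $X_i'\subset X_i$.*

*Proof.* The functions $\langle V_i(x)-b_i,z-x_i\rangle$ form a regular system. Thus (i) implies (iii) by Theorem 3.1. Clearly (iii) implies (ii). If (1.4) fails for $x\ne x'$, take $b=V(x)$. Then both $x$ and $x'$ solve the problem on $\prod_i[x_i,x_i']$, so (ii) fails. ∎

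**Corollary 3.5.** *Let the $E_i$ be Hilbert spaces, and assume that $I$ is countable or that every $X_i$ is separable. Let $S:X\to X$ have components that are continuous into the weak topologies. Suppose that for any $x\ne x'$ there is $i$ with*

$$\|S_i(x)-S_i(x')\|<\|x_i-x_i'\|.$$

*Then $S$ has exactly one fixed point.*

*Proof.* The maps $V_i(x)=x_i-S_i(x)$ satisfy (1.4). Apply Corollary 3.4 and test (1.2) at $z=S_i(\bar x)$. Every fixed point solves (1.2), which gives uniqueness. ∎

In the following examples, $B$ is the closed unit ball of $\ell^2$, with standard basis $(e_m)$.

**Remark 3.6.** The hypotheses do not make weak limits of solutions of finite subsystems into solutions. Take coordinates $r\in[0,1]$, $s_k\in[0,1]$ and $v_k\in B$ for $k\ge1$. Define

$$\lambda_m(s)=(2s_m-1)_+\prod_{l<m}(1-2s_l)_+,$$

$$g_k(s,v)=\lambda_k(s)e_k+\sum_{m>k}\lambda_m(s)\langle v_{k+1},e_m\rangle e_m.$$

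At most one $\lambda_m(s)$ is nonzero, and each $g_k$ is a norm continuous map into $B$. Let

$$V_{s_k}=s_k,\qquad V_{v_k}=v_k-g_k(s,v),\qquad V_r=r-\|v_1\|.$$

To check (1.4), consider two distinct points. If $s\ne s'$, use a coordinate $s_k$ in which they differ. If $s=s'$, then $g_k(s,\cdot)=0$ for all large $k$, and each $g_k(s,\cdot)$ depends only on $v_{k+1}$. So if $v\ne v'$, there is $k$ with $v_k\ne v_k'$ and $g_k(s,v)=g_k(s,v')$, and we use that coordinate. Otherwise use $r$. The unique solution is $0$.

Now let $x^m$ have $r=s_m=1$ and $v_1=\dots=v_m=e_m$, with all other coordinates zero. It satisfies every inequality of the system except the one for $s_m$. Yet $x^m$ converges coordinatewise weakly to the nonsolution with $r=1$, $s=0$ and $v=0$.

For the pair $(0,x^m)$, the only coordinate that satisfies (1.4) is $s_m$, although the $r$-coordinates differ by $1$. Thus the relevant index can be arbitrarily remote even when the points are far apart in a fixed coordinate.

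**Remark 3.7.** It is not enough to assume (1.4) for pairs that differ in finitely many coordinates. Use the standard variant of Kakutani's map [16],

$$G(v)=\bigl(\sqrt{1-\|v\|^2},v_1,v_2,\dots\bigr),\qquad v\in B,$$

and put $X_k=B$ and $V_k(x)=x_k-G(x_{k+1})$. For a pair with finitely many differences, the last differing coordinate satisfies (1.4).

A solution would satisfy $x_k=G(x_{k+1})$ for all $k$. Then $x_1\in G^{k+1}(B)$, so $x_1$ would have norm one and its first $k$ coordinates would vanish, for every $k$. This is impossible.

**Remark 3.8.** Continuity on $X$ cannot be replaced by continuity in each finite set of variables, even when $X_i=[0,1]$ for $i=1,2,\dots$. In the spirit of Peleg [21], put $V_i(x)=x_i$ if $x$ is eventually equal to $1$, and $V_i(x)=x_i-1$ otherwise.

Condition (1.4) is immediate for two points of the same class. If $x$ is eventually $1$ and $x'$ is not, it holds at any $i$ with $x_i=1>x_i'$. A solution in the first class would be identically $0$, and a solution in the second would be identically $1$. Hence there is no solution.
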